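# Summation Rank: How the Order of Addition Determines the Power of Finite-Precision Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant-depth transformers that round after every addition lie in $\mathsf{AC}^0$ at constant precision and in $\mathsf{TC}^0$ at logarithmic fixed-point precision. Li, Liu, Zhou, and Ma proved both bounds for sums accumulated from left to right, and left open the case of summation along a tree. We resolve that case using the *$k$-rank* of the tree, which for $k=2$ is its Strahler number. First, when sums are taken recursively in blocks of $b$ terms, constant-precision transformers recognize exactly the languages with polynomial-size formulas of depth $O(\log n/\log b)$. These classes form a strict hierarchy. Pairwise summation gives exactly $\mathsf{NC}^1$, with two layers and no chain of thought. Second, under an arbitrary summation order, transformers compute parity or majority if and only if they compute all of $\mathsf{NC}^1$, and this happens if and only if the 2-rank grows logarithmically. Third, the $\lceil\log n\rceil$-rank determines, up to a constant factor, the depth that polynomial-size circuits need to simulate a forward pass. The $\mathsf{AC}^0$ bound therefore holds exactly when this rank is bounded. At logarithmic fixed-point precision, every order stays within $\mathsf{NC}^1$ and pairwise summation attains it. The formula construction also has an overflow-free version for IEEE-754 formats.

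## 1 Introduction

Circuit upper bounds are a standard explanation of what a transformer cannot do in one forward pass. Merrill and Sabharwal [2] placed log-precision transformers in $\mathsf{TC}^0$, treating a long sum as a single operation. Li, Liu, Zhou, and Ma [1] instead round after every addition. They proved that constant precision confines transformers to $\mathsf{AC}^0$, which excludes parity and majority, and that logarithmic fixed-point precision confines them to $\mathsf{TC}^0$.

Rounded addition is not associative, so this model must specify an order of summation. The theorems of [1] use left-to-right accumulation. A footnote in their Section 3.1 notes that a sum could also proceed along a tree and leaves that case for future work. Trees are the usual choice for parallel and for accurate summation [3]. Three questions arise:

1. **Standard reductions.** Which languages are recognized under pairwise or blocked summation?
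2. **Counting.** Which orders let a constant-precision transformer compute parity or majority?
3. **Parallel time.** Which orders preserve the $\mathsf{AC}^0$ bound, and what circuit depth replaces it for the others?

This paper answers all three through matching constructions and simulations.

- **Formulas inside a rounded sum (Section 3).** One sum along a tree of $k$-rank at least $4(d+\log_k s)$ evaluates any formula of depth $d$ and size $s$ (Proposition 3.2). A constant factor more rank removes all use of overflow (Proposition 3.3). Two transformer layers suffice to set up the sum (Theorem 3.4).
- **Simulation by shallow formulas and circuits (Section 4).** A constant-precision forward pass has polynomial-size formulas of depth linear in the 2-rank. It also has polynomial-size circuits of depth linear in the $\lceil\log n\rceil$-rank (Theorem 4.2). Fixed-point sums with logarithmically many bits are in $\mathsf{NC}^1$ on every tree (Proposition 4.3).
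- **Classification (Section 5).** We identify the class for every block size (Theorem 5.1). For arbitrary orders we give necessary and sufficient conditions for the class to equal $\mathsf{NC}^1$ (Theorem 5.2) or $\mathsf{AC}^0$ (Theorem 5.3).

Section 6 works through examples and compares common orders. Section 7 discusses earlier work and the limits of the results.

## 2 Background: Rounded Transformers and Summation Trees

Logarithms are base two unless indicated. All complexity classes are nonuniform, as in [1].

**Formats.** A *format* is a set
$$\mathbb F=\{j2^E: j,E\in\mathbb Z,\ |j|<2^p,\ E_0\le E\le E_1\}$$
that contains $1$. It is *fixed-point* if $E_0=E_1$. Put $B=\max\mathbb F$. Let $[x]$ be the element of $\mathbb F$ nearest to $x$, with ties resolved toward zero or to even. Values beyond $\pm B$ thus saturate at $\pm B$. Rounded addition $x\oplus y=[x+y]$ is commutative, is nondecreasing in each argument, and satisfies $x\oplus0=x$.

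**Orders.** A *summation order* is a sequence $\tau=(\tau_m)_{m\ge1}$, where $\tau_m$ is a rooted binary tree whose leaves are labeled bijectively by $1,\dots,m$. A sum of $m$ terms is evaluated by placing the terms at the leaves and applying $\oplus$ at each internal node. We assume no relation between the trees for different $m$.

*Radix-$b$ summation* cuts the list into consecutive blocks of $b$ terms, the last possibly shorter. It sums each block from left to right and repeats on the list of block sums. Radix 2 is pairwise summation.

**Transformers.** We use the decoder of [1]. It has arbitrary token and position embeddings. Each layer consists of causal softmax attention and a ReLU feed-forward network, both with residual connections. Every scalar operation is rounded, and every sum follows $\tau$.

We fix two conventions that make no difference for left-to-right summation. Attention sums run over all $n$ positions, with masked terms equal to zero, and each feed-forward network has its own hidden width. An input is accepted if a designated coordinate at the last position is positive.

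For a fixed format, let $\mathsf T_\tau$ be the class of languages recognized by transformer families with a constant number of layers and polynomial widths. Let $\mathsf T_b$ be the corresponding class when the model for length $n$ uses radix $b(n)$ in all its sums. Our theorems hold for each fixed format, and implied constants may depend on it.

**Formulas.** Formulas and circuits have AND and OR gates of unbounded fan-in, with literals or constants as inputs. The size of a formula is its number of leaves. Let $\mathsf{Form}[d]$ be the class of languages with polynomial-size formulas of depth $O(d)$. Then $\mathsf{Form}[1]=\mathsf{AC}^0$ and $\mathsf{Form}[\log n]=\mathsf{NC}^1$, and the latter contains every language with polynomial-size formulas [4].

The *average sensitivity* $\operatorname{as}(f)$ is the expected number of single-bit flips that change $f$ at a uniformly random input. It is $n$ for parity and $\Theta(\sqrt n)$ for majority. We use three known results.

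- **Fact A (monotone chains [1, 5, 6]).** For fixed $\mathbb F$, the composition of $K\ge2$ nondecreasing maps $\mathbb F\to\mathbb F$ has constant-depth formulas of size $K^{O(1)}$. Indeed, every orbit of such a map is monotone and so stabilizes. The maps therefore form an aperiodic monoid, whose word problem is first-order definable.
- **Fact B (Rossman [7, Theorem 4]).** There is a constant $C$ such that a formula of size $s$ and depth at most $d+1$, where $d\ge1$, has average sensitivity at most $\bigl(C(1+\frac{\log s}{d})\bigr)^d$.
- **Fact C (Håstad [8, Chapter 6]).** There is a constant $\gamma>0$ with the following property. For all large $S$ and $2\le d\le\gamma\log S/\log\log S$, some formula of depth $d$ and size at most $S$ has no equivalent circuit of depth below $d$ and size below $2^{S^{\gamma/d}}$.

**Rank.** Two nodes of a tree are *incomparable* if neither is an ancestor of the other.

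**Definition 2.1 ($k$-rank).** Fix $k\ge2$. Every node has $k$-rank at least $0$. A node has $k$-rank at least $j+1$ if it has $k$ pairwise incomparable descendants of $k$-rank at least $j$. We write $\sigma_k(T)$ for the $k$-rank of the root of $T$.

The value $\sigma_2(T)$ is the Strahler number of $T$ [9]. Ranks never decrease toward the root. Iterating the definition, a node of $k$-rank at least $j+c$ has $k^c$ pairwise incomparable descendants of $k$-rank at least $j$. In particular, a tree with $m$ leaves satisfies
$$k^{\sigma_k(T)}\le m.\tag{1}$$

Both directions of our analysis use the following standard step from the construction of alphabetic codes [10].

**Lemma 2.2 (Weighted splitting).** Let $K\ge2$ be an integer. A list of positively weighted items with total weight $W$ can be cut into at most $2K$ consecutive blocks, each of which is a single item or has weight at most $W/K$.

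*Proof.* Lay the items along $[0,W)$ as half-open intervals whose lengths are their weights. Make a separate block of each item that contains one of the points $W/K,\dots,(K-1)W/K$. At most $K$ runs of items remain, and each lies between consecutive multiples of $W/K$. ∎

## 3 Boolean Formulas Inside a Rounded Sum

A *term* is a product $a\ell$, where $a\in\mathbb F$ and $\ell$ is a Boolean literal or the constant $1$. A node *carries* a function $g:\{0,1\}^n\to\mathbb F$ if terms can be placed at the leaves below it so that its value is $g$.

Any node can carry any single term. Incomparable nodes can be programmed independently, and all unused leaves can be set to zero.

### 3.1 Gates from Saturation

**Lemma 3.1 (Fan-in reduction).** For every $k\ge2$, a formula of depth $d$ and size $s$ has an equivalent formula of fan-in at most $k$ and depth at most $2(d+\log_k s)$.

*Proof.* We obtain fan-in $2k$ and depth at most $d+\log_k s$ by induction on $d+s$. The case $d=0$ is immediate. Otherwise, weight the children of the root by their sizes and apply Lemma 2.2 with $K=k$. Combine each block of several children under a new gate of the same type as the root.

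A single child has depth at most $d-1$. Every other block has depth at most $d$ and size at most $s/k$. By induction, each block can be rewritten in depth at most $d-1+\log_k s$, and one more gate joins the blocks. Finally, since $2k\le k^2$, every gate can be replaced by two levels of fan-in $k$. ∎

**Proposition 3.2 (Formula embedding).** Let $f$ have a formula of depth $d$ and size $s$. In any format, if $\sigma_k(T)\ge4(d+\log_k s)$ for some $k\ge2$, then the root of $T$ carries $Bf$. All coefficients can be taken in $\{-B,0,B\}$.

*Proof.* By Lemma 3.1, it suffices to prove the following claim. If $f$ has fan-in at most $k$ and depth at most $h$, then every node of $k$-rank at least $2h$ carries $\varepsilon Bf$, for either sign $\varepsilon\in\{-1,1\}$. We use induction on $h$. A literal or constant requires a single term.

Suppose that $f=\bigvee_i f_i$. A node of rank at least $2h-1$ has $k$ incomparable descendants of rank at least $2h-2$. Let them carry the functions $\varepsilon Bf_i$, with zeros elsewhere. Since $\varepsilon B\oplus\varepsilon B=\varepsilon B$, addition acts as OR on $\{0,\varepsilon B\}$. The node therefore carries $\varepsilon Bf$, whatever the shape of the tree joining these descendants.

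Suppose that $f=\bigwedge_i f_i$. A node of rank at least $2h$ has two incomparable descendants of rank at least $2h-1$. By De Morgan's laws and the preceding paragraph, the first can carry
$$-\varepsilon B\bigvee_i\neg f_i=-\varepsilon B(1-f).$$
Let the second carry the constant $\varepsilon B$. Their sum is exactly $\varepsilon Bf$. ∎

### 3.2 Gates Without Overflow

IEEE-754 arithmetic does not saturate at a finite value. We can instead use a familiar rounding error: a unit added to $2^p$ is lost, and a later subtraction exposes the loss (see [3], and [11] for the binary64 instance). This gives an OR gate along a chain. The following proof assembles such chains inside a tree of any shape.

**Proposition 3.3 (Overflow-free embedding).** Suppose that $p\ge2$ and $u=2^E$ with $E_0\le E<E_1$. If $f$ has a formula of depth $d$ and size $s$, and $\sigma_k(T)\ge16(d+\log_k s)$, then the root of $T$ carries $uf$. No exact intermediate sum exceeds $B$ in magnitude.

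*Proof.* Put $P=2^pu$. The numbers $P-u$, $P$, and $P+2u$ are consecutive in $\mathbb F$, and both tie rules give $P\oplus u=P$. Hence, for bits $y_1,\dots,y_L$,
$$\Bigl(\cdots\bigl((P-u)\oplus uy_1\bigr)\oplus\cdots\oplus uy_L\Bigr)\oplus(u-P)=u\bigvee_i y_i.\tag{2}$$

We claim that every binary tree with $M$ leaves computes $u\bigvee_i y_i$ from at least $(M/8)^{1/4}$ inputs $uy_i$ placed at distinct leaves, with constants at the other leaves. For $M\le8$, one input suffices.

For $M>8$, the larger child of the root has $M'\ge M/2$ leaves. Walk from this child to a leaf, always entering the larger child. The subtrees hanging off this walk have sizes $M_i\le M'/2$, and $\sum_iM_i=M'-1$.

Place $P-u$ at the last leaf of the walk. Let the other child of the root carry $u-P$, and apply the induction hypothesis to each hanging subtree. By (2), the root computes the OR of all their inputs. There are enough inputs because
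$$\sum_iM_i^{1/4}\ge(M'-1)(M'/2)^{-3/4}\ge\tfrac32(M'/2)^{1/4}\ge\tfrac32(M/4)^{1/4}\ge M^{1/4}.$$
This proves the claim. Rounding commutes with negation, so the claim also holds with all signs reversed.

Now repeat the proof of Proposition 3.2 with $u$ in place of $B$ and rank $8h$ in place of $2h$. A node of rank at least $8h-1$ has $k^7\ge8k^4$ incomparable descendants of rank at least $8(h-1)$. With zeros elsewhere, its value is the sum of their values along some binary tree. The claim supplies an OR of fan-in $k$ on that tree. The AND step is unchanged. Every exact intermediate sum has magnitude at most $P+u<B$. ∎

### 3.3 Realization in Two Layers

**Theorem 3.4 (Two-layer formula evaluation).** Let $f$ be a formula of depth $d$ and size $s$ in the first $t$ of $n$ input bits. Suppose that $\sigma_k(\tau_m)\ge4(d+\log_k s)$ for some $k\ge2$. In any format, $f$ is computed by a two-layer, one-head transformer with embedding dimension $3t+3$ and hidden widths $t$ and $m$.

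*Proof.* The embedding at position $j$ holds $x_j$, the constant $1$, and the $t$ numbers $\mathbf 1_{\{i=j\}}-1$ for $i\le t$. It also holds two vectors $U,Y\in\mathbb F^t$ and an output coordinate, all initially zero.

The first attention sublayer has output matrix zero. The first feed-forward network writes
$$U_i=\operatorname{ReLU}\bigl(x_j+(\mathbf 1_{\{i=j\}}-1)\bigr)=x_j\mathbf 1_{\{i=j\}}.$$

The second attention sublayer gathers the input using the saturated softmax of [12, Lemma D.1]. Every visible score is $B$. Since $[e^B]=B$ and $B\oplus B=B$, each numerator and denominator equals $B$ in every summation order. Thus each visible attention weight is $1$. Use $U$ as the value and write the result to $Y$. At the last position, $Y_i=x_i$.

The second feed-forward network has one hidden unit for each leaf of $\tau_m$. If Proposition 3.2 places the term $a\ell$ at that leaf, the unit computes $\ell$ as $\operatorname{ReLU}(Y_i)$, $\operatorname{ReLU}(1-Y_i)$, or $\operatorname{ReLU}(1)$. Its weight into the output coordinate is $a$. That coordinate therefore receives $Bf(x)$.

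Apart from this sum and the softmax denominators, all sums have at most two nonzero terms and are exact. ∎

**Remark 3.5 (IEEE formats).** With $t$ heads and $O(t)$ further coordinates, the gathering step also avoids overflow. Head $i$ gives score $0$ to positions $1$ and $i$, and score $-B$ to the others. In an IEEE format $[e^{-B}]=0$, so every denominator is $1$ or $2$. The last position recovers $x_i$ after an exact rescaling. The idle first attention sublayer can attend to position $1$ alone. Together with Proposition 3.3, this gives a forward pass without overflow at four times the rank.

## 4 Simulation by Shallow Formulas and Circuits

### 4.1 Rebalancing a Rounded Sum

Rounded additions cannot be regrouped, but compositions of maps can. We use expressions whose values are nondecreasing maps $\mathbb F\to\mathbb F$, identifying a number with a constant map. The atoms are the summands. The operations are composition of at most $2K$ maps and the unary operation
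$$\operatorname{Lift}(g)=\bigl(x\mapsto x\oplus g(0)\bigr).$$

**Lemma 4.1 (Rank-sensitive rebalancing).** For every $K\ge2$, the sum along a tree $T$ with $m$ leaves equals an expression of height at most $2\sigma_2(T)+\log_K m$.

*Proof.* We use induction on $T$. A leaf is an atom. Otherwise, let $r=\sigma_2(T)\ge1$. Walk from the root to a leaf, always entering a child of maximum 2-rank. Each child not entered has rank at most $r-1$, since its sibling has at least the same rank and is incomparable to it.

The sum is a composition $g_L\circ\cdots\circ g_1$. Here $g_1$ is the atom at the end of the walk, and each later factor is the Lift of the sum of a hanging subtree. Weight each factor by its number of leaves. By induction, a single factor of weight $W$ has height at most $2r-1+\log_K W$.

We show that any run of consecutive factors with total weight $W$ has height at most $2r+\log_K W$, by induction on its length. Split the run using Lemma 2.2. Each block is a single factor or a shorter run of weight at most $W/K$. In either case it has height at most $2r-1+\log_K W$, and one composition joins the blocks. The whole run has weight $m$. ∎

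### 4.2 Constant Precision

**Theorem 4.2 (Formula and circuit simulations).** Fix the format and the number of layers. Let $N\ge4$ bound the input length and all widths of a transformer. Suppose that every tree it uses has 2-rank at most $r$, where $r\ge1$, and $\lceil\log N\rceil$-rank at most $r'$. Then its output is computed by:

1. a formula of size $N^{O(1)}$ and depth $O(r)$;
2. a circuit of size $N^{O(1)}$ and depth $O(1+r')$.

*Proof.* A forward pass has a constant number of stages. Each stage consists of polynomially many scalar operations or tree sums. A scalar operation acts on a constant number of bits. It therefore suffices to prove both bounds for one sum along a tree $T$ with $2\le m\le N$ leaves.

*Formulas.* Put $\sigma=\sigma_2(T)$ and $K=\lceil m^{1/\sigma}\rceil$. Lemma 4.1 gives an expression of height at most $3\sigma$. Encode each map by its table. By Fact A, each operation has constant-depth formulas of size $K^{O(1)}$. Substitution gives depth $O(\sigma)$ and size $K^{O(\sigma)}$. This size is polynomial, because $K^\sigma\le2^\sigma m\le m^2$ by (1).

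*Circuits.* Put $k=\lceil\log N\rceil$. We compute the values of all nodes of $k$-rank $j$ from the inputs and the values of lower rank, in constant depth and polynomial size.

Fix a node $v$ of rank $j$, and let $Q$ be the set of nodes of rank $j$ in its subtree. This set is connected. Its lowest nodes are pairwise incomparable, so there are fewer than $k$ of them. Hence fewer than $k$ nodes have both children in $Q$. Mark $v$, the lowest nodes, these branching nodes, and the children of the branching nodes. At most $4k$ nodes are marked.

Each marked node $x$ satisfies one equation:

- If $x$ is lowest, its value is an input or the rounded sum of two values of lower rank.
- If $x$ branches, its value is the rounded sum of the values of its two marked children.
- Otherwise, follow $Q$ down to the next marked node $y$. The value of $x$ results from the value of $y$ by a chain of maps $z\mapsto z\oplus a$, where each $a$ is a value of lower rank.

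Read from the bottom up, these equations have a unique solution. By Fact A, a proposed assignment to the marked nodes can be checked in constant depth and polynomial size. There are at most $|\mathbb F|^{4k}=N^{O(1)}$ assignments. Each bit of the value of $v$ is the OR of the checks for those assignments that set this bit.

We treat all nodes of rank $j$ in parallel, for $j=0,\dots,r'$ in turn. ∎

The proof uses only the decomposition into stages. It therefore also covers polynomially many heads, layer normalization, and other scalar activations.

### 4.3 Logarithmic Fixed-Point Precision

For longer words we combine Lemma 4.1 with on-line arithmetic, which processes redundant digits starting from the most significant one [13, 14].

**Proposition 4.3 (Fixed-point tree sums).** In a fixed-point format with $p=O(\log n)$, the sum of $n^{O(1)}$ terms along any tree has Boolean circuits of fan-in two and depth $O(\log n)$.

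*Proof.* Rescale so that $\mathbb F$ consists of integers. Then $x\oplus a=\min(\max(x+a,-B),B)$. Represent the map $x\mapsto\min(\max(x+a,l),u)$ by the triple $(a,l,u)$. Such maps are closed under composition:
$$(a',l',u')\circ(a,l,u)=\bigl(a+a',\ \max(l+a',l'),\ \min(\max(u+a',l'),u')\bigr).$$
A constant $c$ is $(0,c,c)$, and $\operatorname{Lift}(g)$ is $(g(0),-B,B)$. Lemma 4.1 with $K=2$ thus gives a circuit over $\{+,\min,\max\}$ of depth $h=O(\log n)$, whose inputs have magnitude below $2^p$. We evaluate it in Boolean depth $O(p+h)$.

Write $\langle y\rangle=\lfloor y+\frac12\rfloor$. For a wire with value $x$, we define integers $X_t$, $t\in\mathbb Z$, satisfying $|X_t-2^tx|\le1$. For an input, set $X_t=\langle2^tx\rangle$. For a gate $z=g(x,y)$, set
$$G_t=g(X_t,Y_t),\qquad Z_t=\langle G_{t+2}/4\rangle.$$
Since $|G_t-2^tz|\le2$, the required error bound holds for $Z_t$. The *digits* $x_t=X_t-2X_{t-1}$ lie in $[-3,3]$. On every wire, $X_t=0$ for $t\le-p-1-2h$.

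Give each gate a state at time $t$, consisting of $G_t\bmod4$ and the difference $D_t=X_t-Y_t$ clipped to $[-6,6]$. We have
$$D_t=2D_{t-1}+x_t-y_t.$$
Once this difference reaches magnitude $6$, it keeps its sign and never has smaller magnitude. The identities $\max(X,Y)=Y+\max(D,0)$ and $\min(X,Y)=X-\max(D,0)$ now show that the previous state and the digits $x_t,y_t$ determine $G_t-2G_{t-1}$. They consequently determine the new state and the digit
$$z_{t-2}=\langle G_t/4\rangle-2\langle G_{t-1}/4\rangle.$$
Each update is therefore a function of constantly many bits.

Schedule update $t$ of a gate at depth $i$ in round $t+3i$. It depends only on earlier rounds and on input digits. Starting from the zero states, $O(p+h)$ rounds produce the output digits through $z_2$. These determine the integer $z=\langle Z_2/4\rangle$. The conversions to and from digits are functions of $O(\log n)$ bits, so table lookup performs them in depth $O(\log n)$. ∎

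## 5 Classification of Summation Orders

### 5.1 Exact Classes for Pairwise and Blocked Summation

**Theorem 5.1 (Exact class and strict hierarchy).** For every block size $2\le b(n)\le n$,
$$\boxed{\ \mathsf T_b=\mathsf{Form}\!\left[\frac{\log n}{\log b}\right].\ }$$
Two layers suffice for every language in this class. In particular:

1. **Endpoints:** Constant block size gives $\mathsf{NC}^1$, and $b=n^{\Omega(1)}$ gives $\mathsf{AC}^0$.
2. **Strictness:** If $b'$ is another such block size and $\log b=o(\log b')$, then $\mathsf T_{b'}\subsetneq\mathsf T_b$.

*Proof.* Consider a chain that adds up subtrees of 2-rank at most $j$. All nodes of higher rank lie on the chain and are comparable, so the result has rank at most $j+1$. The radix-$b$ tree on $m$ terms therefore has 2-rank at most $\lceil\log_b m\rceil$. Theorem 4.2 gives $\mathsf T_b\subseteq\mathsf{Form}[\log_b n]$.

Conversely, take a formula of depth $d=O(\log_b n)$ and size $s=n^{O(1)}$. Put $h=\lceil4(d+\log_b s)\rceil$. The radix-$b$ tree on $b^h=n^{O(1)}$ terms has $b$-rank at least $h$, so Theorem 3.4 applies. This proves the equality and part 1.

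For part 2, put $x=\log b$, $x'=\log b'$, and $\varphi(x)=\log(1+x)/x$. By Fact B, every language in $\mathsf T_{b'}$ has average sensitivity at most $n^{O(\varphi(x'))}$.

Let $q=\lfloor x\rfloor+1$ and $g=\lfloor\log_b n\rfloor$. Parity on $q$ bits and its negation have depth-two formulas of size at most $b^4$. Composing these formulas $g$ times computes the parity of $q^g\le n$ bits in depth $2g$ and size at most $n^4$. This language is in $\mathsf T_b$, and its average sensitivity is $q^g=n^{\Omega(\varphi(x))}$. With $R=x'/x\to\infty$, we have
$$\varphi(x')/\varphi(x)\le(1+\log R)/R\to0.$$
The language is therefore not in $\mathsf T_{b'}$. ∎

### 5.2 When an Arbitrary Order Can Count

For an order $\tau$ and $N\ge4$, define
$$\rho(N)=\max_{m\le N}\sigma_2(\tau_m),\qquad\delta(N)=1+\max_{m\le N}\sigma_{\lceil\log N\rceil}(\tau_m).$$

**Theorem 5.2 (Counting implies all of $\mathsf{NC}^1$).** Every order satisfies $\mathsf{AC}^0\subseteq\mathsf T_\tau\subseteq\mathsf{NC}^1$. Moreover, the following are equivalent:

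1. $\mathsf T_\tau=\mathsf{NC}^1$.
2. $\mathsf T_\tau$ contains parity.
3. $\mathsf T_\tau$ contains majority.
4. $\mathsf T_\tau$ contains a language of average sensitivity $n^{\Omega(1)}$.
5. $\rho(N)=\Omega(\log N)$.

*Proof.* The upper inclusion follows from Theorem 4.2. For the lower inclusion, gather the input as in Theorem 3.4. By monotonicity, a rounded sum of terms $-y_i$ with $y_i\in\{0,1\}$ is zero if all $y_i$ vanish and is at most $-1$ otherwise, in any order. Adding a bias of $1$ and applying ReLU computes NOR. Each feed-forward sublayer can thus evaluate one layer of an $\mathsf{AC}^0$ circuit written with NOR gates.

Statement 1 implies statements 2 and 3, and each of those implies statement 4.

Assume statement 4, and let $n^c$ bound the lengths of the sums in the recognizing family. Theorem 4.2 gives polynomial-size formulas of depth at most $d+1$, where $d=O(\rho(n^c))$. If $\rho(n^c)=o(\log n)$ along some subsequence, then along it Fact B gives
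$$\log\operatorname{as}(f)\le d\log\Bigl(C+O\bigl(\tfrac{\log n}{d}\bigr)\Bigr)=o(\log n),$$
a contradiction. Hence $\rho(n^c)=\Omega(\log n)$. Since $\rho$ is nondecreasing, statement 5 follows.

Finally, assume statement 5. A language in $\mathsf{NC}^1$ has formulas with $d+\log s=O(\log n)$. Some $m=n^{O(1)}$ then satisfies $\sigma_2(\tau_m)\ge4(d+\log s)$. Theorem 3.4 gives statement 1. ∎

In particular, no order makes constant-precision transformers equal to $\mathsf{TC}^0$ unless $\mathsf{TC}^0=\mathsf{NC}^1$.

### 5.3 Tight Circuit Depth for an Arbitrary Order

**Theorem 5.3 (Circuit depth of a forward pass).** For every order $\tau$ and fixed format:

1. **Upper bound:** A transformer with a fixed number of layers, and with input length and widths at most $N$, has circuits of size $N^{O(1)}$ and depth $O(\delta(N))$.
2. **Lower bound:** For all large $n$, there is a two-layer transformer on $n$ bits, with widths at most $n$, for which every circuit of size below $n^{\log n}$ has depth at least $\delta(n)/C-2$. Here $C$ is an absolute constant.

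Consequently, $\mathsf T_\tau=\mathsf{AC}^0$ if and only if $\delta$ is bounded.

*Proof.* Part 1 is Theorem 4.2. For part 2, let $k=\lceil\log n\rceil$, and choose $m\le n$ with $\sigma:=\sigma_k(\tau_m)=\delta(n)-1$. With $\gamma$ from Fact C, set
$$A=\lceil2/\gamma\rceil,\qquad C=4(A+1),\qquad d=\lfloor\sigma/C\rfloor,\qquad S=k^{Ad}.$$
If $d\le1$, then $\delta(n)\le2C$, and a constant function suffices.

Otherwise, (1) gives $S\le k^{\sigma/4}\le n^{1/4}$. Thus $\log S\le k$, and
$$\gamma\frac{\log S}{\log\log S}\ge\gamma Ad\ge d.$$
Fact C supplies a formula of depth $d$ and size at most $S$. Any equivalent circuit of smaller depth has size at least $2^{k^{\gamma A}}\ge n^{\log n}$.

Since $4(d+\log_kS)=Cd\le\sigma$, Theorem 3.4 computes this formula with $t=S$. For large $n$, all widths are at most $n$. As $d\ge\delta(n)/C-1$, part 2 follows.

If $\delta$ is bounded, part 1 and Theorem 5.2 give $\mathsf T_\tau=\mathsf{AC}^0$. If it is unbounded, part 2 defines a language in $\mathsf T_\tau\setminus\mathsf{AC}^0$. ∎

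### 5.4 Logarithmic Precision and a Single Fixed Model

**Corollary 5.4 (Logarithmic fixed-point precision).** Under every order, transformer families with constant depth, polynomial widths, and $O(\log n)$-bit fixed-point arithmetic recognize only languages in $\mathsf{NC}^1$. They recognize all of $\mathsf{NC}^1$ whenever $\rho(N)=\Omega(\log N)$. Hence the $\mathsf{TC}^0$ bound of [1] extends to pairwise summation if and only if $\mathsf{TC}^0=\mathsf{NC}^1$.

*Proof.* Scalar operations on $O(\log n)$ bits have logarithmic-depth circuits by table lookup, and Proposition 4.3 handles the sums. For the converse, the last paragraph of the proof of Theorem 5.2 applies, because Theorem 3.4 holds in every format. ∎

The failure of the $\mathsf{AC}^0$ bound does not depend on growing width or on parameters that vary with $n$.

**Corollary 5.5 (One fixed transformer).** Under pairwise summation, a single one-layer transformer of embedding dimension three, without position embeddings, recognizes a language that is $\mathsf{NC}^1$-complete under projections.

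*Proof.* Use the vocabulary $\{-B,0,B\}$. The three coordinates hold the token, the constant $1$, and the output. With all attention scores equal to $B$, the last position receives the pairwise sum of the tokens.

By Proposition 3.2, each $\mathsf{NC}^1$ language reduces to positivity of such a sum of polynomial length, with each token depending on at most one input bit. Membership in $\mathsf{NC}^1$ follows from Theorem 4.2. ∎

## 6 Worked Examples and Comparison of Orders

**One list, two orders.** Consider the eight terms
$$(-B\bar x_1,\ -B\bar x_2,\ B,\ 0,\ -B\bar x_3,\ -B\bar x_4,\ B,\ 0),\qquad\bar x_i=1-x_i.$$
Their pairwise sum is $B\bigl((x_1\wedge x_2)\vee(x_3\wedge x_4)\bigr)$, which equals $B$ at $x=(1,1,0,0)$. On the same input, the left-to-right partial sums are $0,0,B,B,0,-B,0,0$. The tree holds the result of the first conjunction while it evaluates the second, whereas the single accumulator overwrites it.

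**Common orders.** Table 1 lists the two ranks of the tree on $n$ terms, together with the resulting class.

*Table 1. Constant-precision transformers under different summation orders.*

| Order | 2-rank | $\lceil\log n\rceil$-rank | Class | Parity? |
|---|---|---|---|---|
| Left to right | $1$ | $1$ | $\mathsf{AC}^0$ | No |
| A bounded number of rounds of sequential partial sums | $O(1)$ | $O(1)$ | $\mathsf{AC}^0$ | No |
| Radix $\lceil2^{\sqrt{\log n}}\rceil$ | $\Theta(\sqrt{\log n})$ | $\Theta(\sqrt{\log n})$ | $\mathsf{Form}[\sqrt{\log n}]$ | No |
| Radix $\lceil\log n\rceil$ | $\Theta\bigl(\frac{\log n}{\log\log n}\bigr)$ | $\Theta\bigl(\frac{\log n}{\log\log n}\bigr)$ | $\mathsf{Form}\bigl[\frac{\log n}{\log\log n}\bigr]$ | No |
| Pairwise, or any constant radix | $\Theta(\log n)$ | $\Theta\bigl(\frac{\log n}{\log\log n}\bigr)$ | $\mathsf{NC}^1$ | Yes |

The last two rows show why both ranks are needed. These orders require the same circuit depth up to a constant factor, yet only one of them computes parity.

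## 7 Related Work, Scope, and Conclusion

**Transformer upper bounds.** The closest work is Li, Liu, Zhou, and Ma [1]. The model, the question, and the use of monotonicity in Fact A come from that paper. The $\mathsf{TC}^0$ simulations of Merrill and Sabharwal [2] and Chiang [15] do not round after each addition of a long sum. London and Kanade [16] characterize constant-precision transformers with pause tokens by $\mathsf{AC}^0$. Lemma D.1 of [12] gives the corresponding equivalence at polynomial width in the arithmetic of [1]. Theorem 5.3 determines the orders for which such an equivalence holds.

**Floating-point expressivity.** Park, Park, and Hwang [17] use nonassociativity to recover token order without position embeddings. Park, Hwang, Lee, and Park [18] study which functions floating-point networks can represent under arbitrary reduction orders. Those works concern representability without a polynomial size bound. Chakrabarti, Pitassi, and Alman [19] prove tradeoffs between precision and expressivity. Our hierarchy holds the precision fixed and varies only the order.

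**Expression evaluation.** Rebalancing an expression by composing unary maps goes back to Spira [4], Brent [20], and Miller and Reif [21]. Lemma 4.1 adapts this method so that the number of unbounded fan-in levels tracks the Strahler number while the formula size stays polynomial. The digit pipeline in Proposition 4.3 is a standard device of on-line arithmetic [13, 14]. Our separations rest on the lower bounds of Rossman [7] and Håstad [8].

**Scope and conclusion.** The results concern expressivity under a fixed, known order, and they make no claim about what training finds. For an irregular order strictly between the two extremes, we determine the circuit depth but do not identify the class exactly. We also give no upper bound for floating-point formats whose word length grows with $n$.

Both upper bounds of [1] now have exact counterparts for pairwise summation, where each class becomes $\mathsf{NC}^1$. At constant precision the change is unconditional. Parity, majority, and the word problems of finite groups all lie in $\mathsf{NC}^1$, so two layers with pairwise sums solve them without intermediate tokens. An argument that such a task requires chain of thought must therefore assume something about the order of addition, and Theorems 5.2 and 5.3 give the exact conditions for parity, majority, and the $\mathsf{AC}^0$ bound.
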